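# Tight Error Bounds for Differentially Private Streaming Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the additive error needed to maximize a monotone submodular function privately in one pass, choosing $k$ of $n$ elements. Chaturvedi, Nguyen and Nguyen obtained ratio $1/2-\theta$ under $(\varepsilon,\delta)$-differential privacy, with error $\tilde O(k^{1.5}/\varepsilon)$ for objectives of bounded sensitivity and $\tilde O(k/\varepsilon)$ for decomposable objectives. Their lower bound is linear in $k$. We improve both algorithms, retaining only $O(k/\theta)$ elements, and prove matching lower bounds. For fixed $\theta$, large $k$, long streams and $\delta\ll\varepsilon$, the optimal error for decomposable objectives is $\Theta(k\log(n/k)/\varepsilon)$, and it is attained with $\delta=0$. For bounded sensitivity it is
$$\Theta\Big(k^{1.5}\sqrt{\min\{k,\log(\varepsilon/\delta)\}}\;\log n/\varepsilon\Big).$$
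The latter lower bound holds for every constant ratio and for value-oracle algorithms that retain up to $n^{\Omega(1)}$ elements. Without a memory limit, error $O(k\log n/\varepsilon)$ is possible, so streaming raises the cost of privacy by a polynomial factor.

## 1 Introduction

Suppose that a health agency screens a long list of candidate measurements in order to publish a panel of $k$ of them. The worth of a panel is computed from confidential patient records, and only a few candidates can be kept under consideration at once. A new measurement typically adds less to a large panel than to a small one, which leads to the following model.

**Definition 1 (Submodular functions).** For $f:2^V\to\mathbb R$, write $f(e\mid S)=f(S\cup\{e\})-f(S)$. The function is *monotone submodular* if $f(e\mid S)\ge f(e\mid T)\ge0$ whenever $S\subseteq T$ and $e\notin T$. For $U\subseteq V$, let $\mathrm{opt}(U)=\max\{f(S):S\subseteq U,\ |S|\le k\}$, and let $\mathrm{OPT}=\mathrm{opt}(V)$.

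The published panel should reveal little about any one patient.

**Definition 2 (Differential privacy [DMNS06]).** A data set is a multiset of records, and two data sets are *neighbours* if one arises from the other by adding a record. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if
$$\Pr[\mathcal A(A)\in \mathcal Y]\le e^\varepsilon\Pr[\mathcal A(A')\in \mathcal Y]+\delta$$
for all neighbours $A,A'$ and all sets $\mathcal Y$ of outputs. The case $\delta=0$ is called pure privacy, or $\varepsilon$-DP.

**Problem statement:** Each data set $A$ defines a nonnegative monotone submodular function $f_A$ on a public ground set $V$ of known size $n\ge k$. The objective has *sensitivity 1*, meaning that $|f_A(S)-f_{A'}(S)|\le1$ for all $S$ and all neighbours. It is *decomposable* if $f_A=\sum_{p\in A}f_p$, with each $f_p$ monotone submodular and $[0,1]$-valued.

The elements of $V$ arrive once, in an arbitrary fixed order. An algorithm may query $f_A$ on any subset of the elements it currently retains, including the arriving one. It finally outputs at most $k$ retained elements, and this output must be private. Throughout, $0<\varepsilon\le1$, $0\le\delta<1$ and $0<\theta,\eta<1/2$, and
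$$\Lambda=\ln(e+\varepsilon/\delta),\qquad\text{with }\Lambda=\infty\text{ when }\delta=0 .$$

This problem was introduced by Chaturvedi, Nguyen and Nguyen [CNN23]. For $\delta>0$, and given a public upper bound on $\mathrm{OPT}$, they obtain ratio $1/2-\theta$ with probability $1-\eta$ using $O(k\log k/\theta)$ elements. Their additive errors for general and decomposable objectives are, respectively,
$$O\Bigg(\frac{k^{1.5}\log^{1.5}\frac{nk}{\delta\eta\theta}}{\varepsilon\sqrt\theta}\Bigg)\qquad\text{and}\qquad O\Bigg(\frac{k\log^{1.5}\frac{\log(1/\theta\delta)}{\eta\delta\theta}\,\log\frac{nk}{\eta\theta}}{\varepsilon\sqrt\theta}\Bigg).\tag{1}$$
They also prove a lower bound of $\Omega(k\log(\varepsilon/\delta)/\varepsilon)$ for constant ratios when $n\ge k(e^\varepsilon-1)/\delta$. This leaves a gap of roughly $\sqrt k$ for general objectives.

Our first result makes the error independent of $\theta$ and reduces the memory. Neither of our algorithms needs a bound on $\mathrm{OPT}$.

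**Theorem 3.** For objectives of sensitivity 1, there is a one-pass $(\varepsilon,\delta)$-DP algorithm that always retains $O(k/\theta)$ elements and, with probability at least $1-\eta$, achieves utility at least
$$\Big(\frac12-\theta\Big)\mathrm{OPT}-O\bigg(\frac{k^{1.5}\sqrt{\min\{k,\Lambda\}}\,\log(n/\eta)}{\varepsilon}\bigg).$$

For decomposable objectives we can also remove all dependence on $\delta$.

**Theorem 4.** For decomposable objectives, there is a one-pass $(\varepsilon,\delta)$-DP algorithm that always retains $O(k/\theta)$ elements and, with probability at least $1-\eta$, achieves utility at least
$$\Big(\frac12-\theta\Big)\mathrm{OPT}-O\bigg(\min\Big\{\frac1\theta,\Lambda\Big\}\cdot\frac{k\log(en/k)+\log(1/\eta)}{\varepsilon}\bigg).$$
The bound with $\Lambda$ uses only queries to $f_A$. The bound with $1/\theta$ holds under pure privacy, and it uses queries to $f_{A'}$ for one random subsample $A'$ of $A$.

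The bound with $\Lambda$ alone improves the second expression in (1) by a factor $\Omega(\sqrt{\log(1/\delta)/\theta})$.

Our third result closes the $\sqrt k$ gap.

**Theorem 5.** For every $c\in(0,1]$ there are $a,c',k_0>0$ with the following property. Let $k_0\le k\le M\le n^a$ and $\delta\le\varepsilon/100$. Consider a one-pass algorithm that retains at most $M$ elements. Suppose that, for every objective of sensitivity 1, it is $(\varepsilon,\delta)$-DP and achieves utility $c\cdot\mathrm{OPT}-\mathrm{Err}$ with probability at least $2/3$. Then
$$\mathrm{Err}\ge c'\,\frac{k^{1.5}\sqrt{\min\{k,\Lambda\}}\,\ln n}{\varepsilon}.$$

The algorithm in this theorem may use unlimited time and auxiliary memory, and may query sets larger than $k$. For pure privacy the bound is $\Omega(k^2\log n/\varepsilon)$. In contrast, the exponential mechanism [MT07] over all feasible sets has ratio 1 and error $O(k\log n/\varepsilon)$.

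Finally, we record a lower bound for decomposable objectives that does not weaken when $\delta$ is much larger than $\varepsilon k/n$.

**Theorem 6.** For every $c\in(0,1]$ there are $C,c'>0$ with the following property. Let $n\ge Ck$ and $\delta\le\varepsilon/C$. If an $(\varepsilon,\delta)$-DP algorithm achieves utility $c\cdot\mathrm{OPT}-\mathrm{Err}$ with probability at least $2/3$ on all decomposable objectives, then $\mathrm{Err}\ge c'k\ln(n/k)/\varepsilon$. This holds even with unlimited memory and direct access to $A$.

For fixed $\theta$ and fixed $\eta\le1/3$, Theorems 3 and 4 are therefore optimal up to constants in the ranges of Theorems 5 and 6. We do not determine whether the factor $\min\{1/\theta,\Lambda\}$ is needed as $\theta\to0$. Also, Theorem 5 concerns the model of [CNN23], in which the objective is accessed through $f_A$. It does not cover algorithms that can evaluate the objective on other data sets.

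Section 3 gives the algorithm and proves Theorem 3. Section 4 proves Theorem 4, and Section 5 proves the lower bounds.

### 1.1 Related work

The work [BMKK14] gave the non-private threshold algorithm with ratio $1/2-\theta$, and [KMZ+19] reduced its memory to $O(k/\theta)$. We use the observation of the latter that runs with high thresholds hold few elements. The ratio $1/2$ is optimal for small memory [FNSZ20]. Lower bounds of this kind [NTM+18, FNSZ20] hide valuable elements among decoys until a later element arrives, and our construction borrows that idea.

The work [GLM+10] initiated private maximization of decomposable objectives. It showed that the privacy loss need not grow with $k$, because each agent's gains sum to at most 1. It also proved an $\Omega(k\log(n/k)/\varepsilon)$ lower bound for pure privacy. The paper [CNN23] carried the privacy argument over to streams using Gumbel noise, and Lemma 15 is a variant of these arguments.

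The work [GKK+24] obtained pure privacy for decomposable objectives offline, with ratio $1-1/e-\theta$ and error $O(k\log(n/\eta)/(\theta\varepsilon))$. It showed that repeated threshold tests satisfy a one-sided form of privacy, and that subsampling makes this two-sided. The pure case of Theorem 4 uses their method.

The work [MBKK17] gave efficient offline algorithms for bounded sensitivity with error $\tilde O(k^{1.5}/\varepsilon)$, and [ZM26] extended this to knapsack constraints. The latter avoids paying for many guesses through private selection [LT19, CLN+23], at the cost of $\Theta(1/\eta)$ repetitions of each guess. We instead use a noisy binary search whose coarse steps receive less privacy budget. A search with such unequal budgets appears, for a different task, in [AFN+26].

The works [DSWZ23, ELM26] separate private from non-private space complexity for other problems. Our lower bounds use fingerprinting [BUV14]. We take the repetition of a record from [SU15], and the Beta-prior argument behind Theorem 6 from [SU17]. The main new step in Theorem 5 is an objective on which limited memory forces the output to carry a fingerprint.

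## 2 Preliminaries

**Remark 7.** We assume $f_A(\emptyset)=0$. Passing to $(f_A-f_A(\emptyset))/2$ preserves our hypotheses and at most doubles the error. With this normalization, $\mathrm{opt}(U\cup U')\le\mathrm{opt}(U)+\mathrm{opt}(U')$. We write $f$ for $f_A$ when $A$ is fixed.

**Theorem 8 (Composition and group privacy).**

1. Under adaptive composition, the parameters $\varepsilon$ add, and so do the parameters $\delta$ [DR14].
2. For $\delta>0$, an adaptive composition of $k$ mechanisms that are each $\varepsilon'$-DP is $\big(k\varepsilon'^2/2+\varepsilon'\sqrt{2k\ln(e+\sqrt k\,\varepsilon'/\delta)},\ \delta\big)$-DP [KOV15, Theorem 3.4].
3. For data sets that are $D$ neighbouring steps apart, an $(\varepsilon,\delta)$-DP algorithm satisfies the inequality of Definition 2 with parameters $D\varepsilon$ and $\delta(e^{D\varepsilon}-1)/(e^\varepsilon-1)$ [DR14].

**Lemma 9 (Laplace mechanism [DMNS06]).** Adding $\mathrm{Lap}(1/\varepsilon)$ noise to a quantity of sensitivity 1 is $\varepsilon$-DP. The noise has magnitude at most $\ln(1/\eta)/\varepsilon$ with probability $1-\eta$.

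Call $\mathcal A$ *$\varepsilon$-add-DP* if $\Pr[\mathcal A(A\cup\{p\})\in\mathcal Y]\le e^\varepsilon\Pr[\mathcal A(A)\in\mathcal Y]$ always holds. Every $\varepsilon$-DP algorithm has this property. The parameters add under adaptive composition, since likelihood ratios multiply.

**Lemma 10 ([GKK+24, Corollary 3.2]).** Keep each record independently with probability $1-e^{-\varepsilon}$, and run a $(\ln2)$-add-DP algorithm on the kept records. The resulting algorithm is $\varepsilon$-DP.

### 2.1 Streaming with a single threshold

**Definition 11.** A *threshold routine* receives a target $w>0$, reads a contiguous part of the stream, and irrevocably accepts at most $k$ elements. It retains only these. Let $U_t$ be the first $t$ elements it reads, and let $S_t$ be those accepted among them. A run is *$\alpha$-accurate* if, for every $t$,
$$f(S_t)\ge \frac wk|S_t|-\alpha\qquad\text{and}\qquad f(S_t)\ge\min\{w,\ \mathrm{opt}(U_t)-w\}-\alpha.\tag{2}$$

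The next lemma is the analysis of [BMKK14], with noise included as in [CNN23].

**Lemma 12.** Suppose that a routine with current set $S$ accepts $e$ exactly when $|S|<k$ and $f(e\mid S)+\nu_e\ge w/k$. If every collection of at most $k$ of the numbers $|\nu_e|$ sums to at most $\alpha$, then the run is $\alpha$-accurate.

*Proof.* Summing the marginal gains of the accepted elements gives the first inequality. This implies the second when $|S_t|=k$. Otherwise, let $O$ attain $\mathrm{opt}(U_t)$. Each $e\in O\setminus S_t$ failed its test against a subset of $S_t$, so $f(e\mid S_t)\le w/k+|\nu_e|$. Hence
$$f(O)\le f(S_t)+\sum_{e\in O\setminus S_t}f(e\mid S_t)\le f(S_t)+w+\alpha.\qquad\square$$

### 2.2 The sparse vector technique

AboveThreshold receives a threshold $\tau$ and queries $q_1,q_2,\dots$ of sensitivity $\Delta$. It draws $\xi\sim\mathrm{Lap}(2\Delta/\varepsilon)$ and independent $\xi_i\sim\mathrm{Lap}(4\Delta/\varepsilon)$. At the first $i$ with $q_i+\xi_i-\xi\ge\tau$, it answers $\top$ and stops. It answers $\bot$ before that.

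**Lemma 13 ([DR14, Section 3.6]).** AboveThreshold is $\varepsilon$-DP. On at most $n$ queries, with probability at least $1-\eta$, all $|\xi_i-\xi|$ are at most $6\Delta\ln(2n/\eta)/\varepsilon$.

## 3 Private streaming with Laplace noise

The algorithm of [CNN23] pays privacy for every guess of $\mathrm{OPT}$. We also run many guesses, but the output depends only on those inspected by a binary search at the end. Coarse steps of the search tolerate more error, so their privacy costs form a convergent series. During the pass, a single *monitor* tracks the scale of the optimum and decides which guesses are kept.

For each *level* $j\ge0$, set
$$(\varepsilon_j,\delta_j,\eta_j)=\frac{(\varepsilon,\delta,\eta)}{4(j+1)(j+2)}.$$
These sum to $(\varepsilon,\delta,\eta)/4$. Suppose that for each $j$ we have an $(\varepsilon_j,\delta_j)$-DP threshold routine that, on any input, is $\alpha_j$-accurate with probability at least $1-\eta_j$. Define the public quantities
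$$E=\sup_{j\ge0}\ (2/3)^j\max\Big\{\alpha_j,\ \frac{6\ln(2n/\eta_j)}{\varepsilon_j}\Big\},\qquad \ell_j=(3/2)^jE,$$
$$h=\lceil\log_{3/2}(36/\theta)\rceil,\qquad I=\lceil40\,(3/2)^h\rceil=O(1/\theta).$$
In our applications $\alpha_j$ grows polynomially in $j$, so $E$ is finite.

---

**Algorithm 1: Private streaming with a final search**

To *open level $j$*, do the following, using fresh randomness and the level-$j$ parameters.

- Discard the current monitor and all workers of levels below $j-h$.
- Start a monitor. It consists of a routine with target $4\ell_j$ and an AboveThreshold instance with threshold $2\ell_j$ and $\Delta=1$.
- For $i=1,\dots,I$, start *worker* $(j,i)$, a routine with target $i\ell_j$.

*The pass.* Set $J=0$ and open level 0. For each arriving element $e$:

1. Give $e$ to the monitor's routine, and submit the value of its accepted set to AboveThreshold. If the answer is $\top$, increase $J$ by one, open level $J$, and repeat this step with the same $e$.
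2. Give $e$ to every remaining worker. Discard any worker that has target $w$ and holds more than $25k\ell_J/w$ elements.

*The search.* Set $x=0$ and $R=\emptyset$. For $j=J,J-1,\dots,\max\{0,J-h\}$:

3. Let $i=\lceil x/\ell_j\rceil+15$ and $w=i\ell_j$. Let $S$ be the set of worker $(j,i)$, or $\emptyset$ if that worker does not exist or was discarded.
4. If $f(S)+\mathrm{Lap}(1/\varepsilon_j)\ge w-2\ell_j$, set $R=S$ and $x=w-3\ell_j$.

Return $R$.

---

**Lemma 14.** Algorithm 1 is $(\varepsilon,\delta)$-DP and always retains $O(k/\theta)$ elements. With probability at least $1-\eta$,
$$f(R)\ge\mathrm{OPT}/2-\max\{\theta\,\mathrm{OPT},\ 24E\}.$$
If the routines are instead $\varepsilon_j$-add-DP, the algorithm is $\varepsilon$-add-DP and the other conclusions are unchanged.

*Proof.* Once $\ell_j>f(V)$, the level-$j$ monitor answers $\top$ with probability at most $\eta_j<1/2$. So $J$ is finite almost surely. Let $V_j$ be the possibly empty segment of the stream on which step 2 is executed with $J=j$.

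*Memory.* At any time, a worker $(J-d,i)$ holds at most
$$k\min\{1,\ 25(3/2)^d/i\}\le5k\sqrt{(3/2)^d/i}$$
elements besides the arriving one. Summing over $i\le I$ and $0\le d\le h$ gives $O\big(k\sqrt{(3/2)^hI}\big)=O(k/\theta)$. The monitor holds at most $k$ more.

*Privacy.* During the pass, a worker affects neither the monitors nor the other workers. The output therefore has the same distribution as in the following experiment.

First, for $j=0,1,\dots$, run the level-$j$ monitor's routine from its starting element to the end of the stream. Then run AboveThreshold on the values of its successive sets. The first $\top$ gives the starting element of the next level, and if there is none, this phase ends. This determines $J$ and $V_0,\dots,V_J$.

Second, perform the search. Only when worker $(j,i)$ is requested do we run it on $V_j\cup\dots\cup V_J$. Its accepted set and the segments determine whether it would have been discarded.

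Each phase invokes at most two mechanisms per level. Each mechanism uses fresh randomness and is specified by earlier outputs. By basic composition, each phase is $(\varepsilon/2,\delta/2)$-DP. For the first phase, apply composition to events contained in $\{J\le j\}$ and let $j\to\infty$. The same argument applies to add-DP.

*Utility.* In this experiment, each of the at most four level-$j$ mechanisms fails its accuracy guarantee with conditional probability at most $\eta_j$. So with probability at least $1-\eta$, every invoked level-$j$ routine is $\ell_j$-accurate, and every level-$j$ comparison in steps 1 and 4 is perturbed by at most $\ell_j$. Assume this event.

If $V_j$ is nonempty, the monitor answered $\bot$ on its last element, so the monitor's set then had value below $3\ell_j$. By (2) with $w=4\ell_j$, we get $\mathrm{opt}(V_j)\le8\ell_j$. Subadditivity gives
$$\mathrm{opt}(V_0\cup\dots\cup V_j)\le24\ell_j,\qquad \mathrm{opt}(V_0\cup\dots\cup V_{j-1})\le16\ell_j.\tag{3}$$
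If $J\ge1$, the monitor of level $J-1$ answered $\top$, so
$$\mathrm{OPT}\ge\ell_{J-1}=\tfrac23\ell_J.\tag{4}$$

A requested worker is never discarded in step 2. Indeed, while a requested level-$j$ worker reads $V_{j'}$, where $j'\ge j$, (2) and (3) give $w|S|/k\le24\ell_{j'}+\ell_j\le25\ell_{j'}$.

We claim that before the search step at level $j$,
$$f(R)\ge x\qquad\text{and}\qquad \mathrm{OPT}/2\le x+36\ell_j,$$
and that afterwards the same holds with $24\ell_j$ in place of $36\ell_j$. The initial case follows from (3). Since $24\ell_j=36\ell_{j-1}$, it suffices to check one step.

We have $x+15\ell_j\le w<x+16\ell_j$. Since $x\le\mathrm{OPT}\le24\ell_J$, it follows that $w\le40\ell_J\le I\ell_j$. Thus the requested worker exists.

- If the test succeeds, then $f(S)\ge w-3\ell_j$, which is the new value of $x$. Also, $x$ increases by at least $12\ell_j$, as required.
- If the test fails, then $f(S)<w-\ell_j$. By (2), $\mathrm{opt}(V_j\cup\dots\cup V_J)<2w$. By (3), $\mathrm{OPT}/2<w+8\ell_j<x+24\ell_j$.

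This proves the claim. If $J\le h$, the search ends at level 0 with $f(R)\ge\mathrm{OPT}/2-24E$. Otherwise, by (4), the final deficit is at most $24\ell_{J-h}\le\frac23\theta\ell_J\le\theta\,\mathrm{OPT}$. $\square$

*Proof of Theorem 3.* We build a routine for arbitrary parameters $(\varepsilon,\delta,\eta)$. Let $\varepsilon'=\varepsilon/\min\{k,2\sqrt{k\Lambda}\}$. Submit the marginals $f(e\mid S)$, which have sensitivity 2, to an $\varepsilon'$-DP AboveThreshold instance with threshold $w/k$. On $\top$, accept the element and start a new instance, using at most $k$ instances in all.

If $\varepsilon'=\varepsilon/k$, the routine is $\varepsilon$-DP by basic composition. Otherwise, Theorem 8(2) bounds its first privacy parameter by $\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon$. By Lemmas 12 and 13, with probability at least $1-\eta$ it is $\alpha$-accurate for
$$\alpha=12k\ln(2nk/\eta)/\varepsilon'.$$

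At level $j$, use this routine with parameters $(\varepsilon_j,\delta_j,\eta_j)$. The value of $\Lambda$ is the same at every level, so $\alpha_j=O((j+1)^3\alpha)$. Therefore
$$E=O\big(k^{1.5}\sqrt{\min\{k,\Lambda\}}\,\log(n/\eta)/\varepsilon\big),$$
and Lemma 14 completes the proof. $\square$

## 4 Private streaming with logistic noise

In this section the objective is decomposable. Let $\sigma(y)=1/(1+e^{-y})$. The *logistic routine of rate $\lambda\in(0,1]$* is the rule of Lemma 12 with independent noises satisfying $\Pr[\nu_e\le y]=\sigma(\lambda y)$. While $|S|<k$, it accepts $e$ with probability $\sigma\big(\lambda(f(e\mid S)-w/k)\big)$.

Its privacy does not depend on $k$. We state this now and prove it at the end of the section.

**Lemma 15.** The logistic routine of rate $\lambda$ is $\lambda$-add-DP. If $\delta>0$ and $\lambda=\varepsilon/(6\Lambda)$, it is $(\varepsilon,\delta)$-DP.

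Put $K(\eta)=k\ln(3en/k)+\ln(1/\eta)$. There are at most $(en/k)^k$ sets of size at most $k$. In particular, $\ln(2n/\eta)\le K(\eta)$.

**Lemma 16.** The logistic routine is $(2K(\eta)/\lambda)$-accurate with probability at least $1-\eta$.

*Proof.* From $\Pr[\lambda|\nu_e|>y]\le2e^{-y}$ we get $\mathbb E\,e^{\lambda|\nu_e|/2}\le3$. By Markov's inequality and a union bound, the probability that some collection of at most $k$ magnitudes sums to more than $\alpha$ is at most $(3en/k)^ke^{-\lambda\alpha/2}$. Now apply Lemma 12. $\square$

*Proof of Theorem 4.* For the bound with $\Lambda$, let $\delta>0$ and use rate $\varepsilon_j/(6\Lambda)$ at level $j$. Lemma 16 gives $E=O(\Lambda K(\eta)/\varepsilon)$, and Lemmas 14 and 15 give the result.

For the bound with $1/\theta$, form $A'$ by keeping each record with probability $\rho=1-e^{-\varepsilon}\ge\varepsilon/2$. Run Algorithm 1 on $f_{A'}$ with privacy parameters $(\ln2,0)$, approximation parameter $\theta/2$ and failure probability $\eta/2$. At each level, let the logistic rate equal that level's privacy parameter. This run is $(\ln2)$-add-DP, so the whole algorithm is $\varepsilon$-DP by Lemma 10. With probability at least $1-\eta/2$,
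$$f_{A'}(R)\ge\frac{1-\theta}2\max_{|S|\le k}f_{A'}(S)-O(K(\eta)).\tag{5}$$

If $Z$ is a sum of independent $[0,1]$-valued variables and $0<t\le1$, then $\mathbb E\,e^{\pm tZ}\le e^{(\pm t+t^2)\mathbb EZ}$. Hence $\Pr[|Z-\mathbb EZ|>t\,\mathbb EZ+\zeta]\le2e^{-t\zeta}$. Take $t=\theta/2$ and $\zeta=2K(\eta/4)/\theta$. With probability at least $1-\eta/2$, all feasible sets $S$ satisfy
$$|f_{A'}(S)-\rho f_A(S)|\le\tfrac\theta2\rho f_A(S)+\zeta.$$
Apply this to $R$ and to an optimal set for $f_A$. Together with (5), it gives
$$f_A(R)\ge\frac{1-\theta}2\cdot\frac{1-\theta/2}{1+\theta/2}\,\mathrm{OPT}-O\Big(\frac{K(\eta)}{\theta\varepsilon}\Big).$$
The coefficient of $\mathrm{OPT}$ is at least $(1-\theta)^2/2\ge1/2-\theta$. $\square$

*Proof of Lemma 15.* Let $P$ and $P^+$ be the output distributions on $A$ and $A\cup\{p\}$. An output $S$ determines the tested elements $e_t$, the sets $S_{t-1}$ against which they were tested, and the acceptance indicators $b_t$. Put
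$$y_t=\lambda\big(f_A(e_t\mid S_{t-1})-w/k\big),\qquad \pi_t=\sigma(y_t),\qquad g_t=f_p(e_t\mid S_{t-1})\in[0,1].$$
The gains of $p$ telescope, so $\sum_tb_tg_t\le1$.

Since $(\ln\sigma)'=1-\sigma$ and $(-\ln(1-\sigma))'=\sigma$, we have
$$0\le\ln\frac{\sigma(y_t+\lambda g_t)}{\sigma(y_t)}\le\lambda g_t,\qquad 0\le\ln\frac{1-\sigma(y_t)}{1-\sigma(y_t+\lambda g_t)}\le\lambda g_t\,\sigma(y_t+\lambda g_t)\le3\lambda g_t\pi_t.$$
Summing over acceptances and rejections gives
$$-\lambda\le\ln\frac{P(S)}{P^+(S)}\le3\lambda X,\qquad\text{where }X=\sum_t\pi_tg_t.$$
The left inequality is the add-DP claim.

For the other direction, draw $S$ from $P$. Given the earlier decisions, $\pi_t$ and $g_t$ are fixed, and the conditional expectation of $e^{-b_tg_t}$ is
$$1-\pi_t(1-e^{-g_t})\le e^{-\pi_tg_t/2}.$$
Iterating gives $\mathbb E\exp(X/2-\sum_tb_tg_t)\le1$, and thus $\mathbb E\,e^{X/2}\le e$.

Now let $\lambda=\varepsilon/(6\Lambda)$. Using $(1-e^{-y})_+\le y_+\le e^{y-1}$, every event $\mathcal Y$ satisfies
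$$P(\mathcal Y)-e^\varepsilon P^+(\mathcal Y)\le\mathbb E\big(1-e^{\varepsilon-3\lambda X}\big)_+\le\frac\varepsilon\Lambda\,\mathbb E\big(X/2-\Lambda\big)_+\le\varepsilon e^{-\Lambda}\le\delta.\qquad\square$$

## 5 Lower bounds

### 5.1 Objectives of bounded sensitivity

The stream consists of $k$ groups. Each element has a true weight, which does not depend on the data. Until a later group arrives, the oracle shows only an inflated weight, which does depend on the data. Inflation affects only the last group that a set meets, so one record can influence all $k$ groups while the sensitivity stays at most 1.

We will arrange that valuable uninflated elements are hidden among many inflated ones. An algorithm with small memory must then output inflated elements, and this reveals a record.

Fix $c\in(0,1]$, and let
$$\gamma=c/4,\qquad L=\lceil\log_{1+\gamma}(1/\gamma)\rceil,\qquad a=1/(12L),\qquad k_0=200/\gamma.$$
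Split the stream into consecutive groups $G_1,\dots,G_k$, each of size at least $\lfloor n/k\rfloor$.

**Definition 17 (The hard objective).** Fix $W\ge1$ and *ranks* $r:V\to\{0,\dots,L\}$. A record is a subset of $V$, and $x_A(e)$ is the number of records of $A$ that contain $e$. Define
$$u_A(e)=\min\{1,x_A(e)/W\},\qquad v(e)=(1+\gamma)^{r(e)-L},\qquad \tilde v_A(e)=(1+\gamma)^{r(e)+u_A(e)-L}.$$
Extend $v$ and $\tilde v_A$ additively to sets, and put
$$Q(T)=\min\{1,v(T)\},\qquad \tilde Q_A(T)=\min\{1+\gamma,\tilde v_A(T)\}.$$
The objective is $f_A=W\sum_{t=1}^k\phi_t$, where
$$\phi_t(S)=\begin{cases}\gamma+Q(S\cap G_t)&\text{if $S$ meets a group after }G_t,\\ \tilde Q_A(S\cap G_t)&\text{otherwise.}\end{cases}$$
Write $S^+=\{e\in S:r(e)\ge1\}$.

**Lemma 18.** This objective is monotone submodular, has sensitivity 1, and satisfies $f_A(\emptyset)=0$. If $|S|\le k$, then $f_A(S)\le W(2\gamma k+|S^+|)$. If every group has an element of rank $L$, then $\mathrm{OPT}\ge kW$.

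*Proof.* Clearly $f_A(\emptyset)=0$. From $v\le\tilde v_A\le(1+\gamma)v$ we obtain
$$Q\le\tilde Q_A\le(1+\gamma)Q\le Q+\gamma.\tag{6}$$
For $e\notin T$, the same bounds give
$$\tilde Q_A(e\mid T)=\min\{\tilde v_A(e),(1+\gamma-\tilde v_A(T))_+\}\ge\min\{v(e),(1-v(T))_+\}=Q(e\mid T).\tag{7}$$
Both $Q$ and $\tilde Q_A$ are monotone submodular. Let $e\notin S$ and $T=S\cap G_t$. We check that $\phi_t(e\mid S)$ is nonnegative and does not increase as $S$ grows.

- If $e$ precedes $G_t$, the marginal is 0.
- If $e\in G_t$, it is $\tilde Q_A(e\mid T)$ until $S$ meets a later group, and $Q(e\mid T)$ afterwards. By (7), this switch cannot increase it.
- If $e$ follows $G_t$, it is $\gamma+Q(T)-\tilde Q_A(T)$ until $S$ meets a later group, and 0 afterwards. The first expression is nonnegative by (6) and nonincreasing in $T$ by (7).

For a fixed $S$, only the term of the last group that $S$ meets depends on $A$. Adding a record multiplies each $\tilde v_A(e)$ by a factor between 1 and $(1+\gamma)^{1/W}\le1+\gamma/W$. So $f_A(S)$ changes by at most $\gamma(1+\gamma)\le1$.

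Finally, (6) gives $Q(S\cap G_t)\le\phi_t(S)\le\gamma+v(S\cap G_t)$. All true weights are at most 1, those of rank 0 are at most $\gamma$, and those of rank $L$ equal 1. The two bounds on the value follow. $\square$

We now choose a random instance. Under the hypotheses of Theorem 5, set
$$\kappa=\min\Big\{\frac{\gamma k}{50},\ \ln\frac\varepsilon\delta\Big\}\ge4,\qquad \mu=\sqrt{\frac{50\kappa}{\gamma k}}\le1,\qquad q=n^{-1/(2L)},$$
$$D=\Big\lfloor\frac\kappa{2\varepsilon}\Big\rfloor,\qquad H=\Big\lfloor\frac{\ln n}{4L\mu}\Big\rfloor,\qquad W=DH.$$
Both floors have argument at least 1, because $\kappa\ge4$ and $n\ge k^{12L}$. Also, $\kappa\ge\frac\gamma{50}\min\{k,\Lambda\}$. Hence
$$W\ge\frac{\kappa\ln n}{32L\varepsilon\mu}\ge\frac{\gamma}{1600L}\cdot\frac{\sqrt{k\min\{k,\Lambda\}}\,\ln n}{\varepsilon}.\tag{8}$$

For each element, draw the following, all independently:

- a rank $r(e)\in\{0,\dots,L\}$, with $\Pr[r(e)=j]\propto q^j$;
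- an integer $Y(e)\in\{0,\dots,H\}$, with $\Pr[Y(e)=y]\propto e^{-\mu y}$;
- a uniform bit $B(e)$.

Let $Z=Y+B$. The data set $A_0$ contains $D$ copies of the record $\{e:Y(e)\ge y\}$ for each $y=1,\dots,H$. The data set $A_1$ additionally contains $D$ copies of $\{e:B(e)=1\}$. Then $x_{A_0}=DY$ and $x_{A_1}=DZ$. Thus $f_{A_0}$ is determined by $(r,Y)$, and $f_{A_1}$ is determined by $(r,Z)$.

Call $e$ *hidden* if $r(e)\ge1$ and $Z(e)=0$. The next lemma is the only place where the memory limit is used.

**Lemma 19.** On $A_1$, a one-pass algorithm that retains at most $M$ elements outputs a hidden element with probability at most $0.01$.

*Proof.* Write $u(e)=u_{A_1}(e)=\min\{1,Z(e)/H\}$, and fix $t$. Condition on the algorithm's coins, on $(r,Z)$ outside $G_t$, and on the sums $r(e)+u(e)$ for $e\in G_t$. These determine $f_{A_1}$ on all subsets of $G_1\cup\dots\cup G_t$. They therefore determine the at most $M$ elements of $G_t$ that are retained when that group ends.

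An element can be hidden only if its sum is an integer $j\in\{1,\dots,L\}$. The same sum arises from $r(e)=j-1$ and $Z(e)=H$. By independence across elements, the conditional probability that a given element of $G_t$ is hidden is at most
$$\frac{\Pr[r(e)=j]\,\Pr[Z(e)=0]}{\Pr[r(e)=j-1]\,\Pr[Z(e)=H]}\le qe^{\mu H}\le n^{-1/(4L)}\le M^{-3}.$$
Every output element was retained at the end of its group. A union bound gives probability at most $kM\cdot M^{-3}\le1/k\le0.01$. $\square$

*Proof of Theorem 5.* By (8), it suffices to show that $\mathrm{Err}>\gamma kW$. Suppose otherwise. For the output $S$, let $\mathcal T$ be the event
$$|S^+|\ge\gamma k\qquad\text{and}\qquad\sum_{e\in S^+}B(e)\ge\Big(\frac12+\frac\mu{10}\Big)|S^+|.$$
Let $p_0$ and $p_1$ be its probabilities on $A_0$ and $A_1$, over both the instance and the coins.

On $A_0$, the set $S^+$ is independent of $B$. Hoeffding's inequality gives
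$$p_0\le e^{-\mu^2\gamma k/50}=e^{-\kappa}.$$

Now consider $A_1$. Each element has rank $L$ with probability at least $q^L/2=1/(2\sqrt n)$. The probability that some group has no such element is at most $ke^{-\sqrt n/(4k)}\le0.01$. So with probability at least $2/3-0.01$, the output has value at least $4\gamma kW-\gamma kW$. By Lemma 18, this forces $|S^+|\ge\gamma k$. By Lemma 19, with probability at least $2/3-0.02$ we have
$$|S^+|\ge\gamma k\qquad\text{and}\qquad Z(e)\ge1\ \text{ for all }e\in S^+.\tag{9}$$

Condition on $r$, $Z$ and the coins. This fixes $S$ and whether (9) holds, and the bits $B(e)$ remain independent. If $Z(e)=H+1$, then $B(e)=1$. For $1\le z\le H$,
$$\Pr[B(e)=1\mid Z(e)=z]=\frac{e^{-\mu(z-1)}}{e^{-\mu(z-1)}+e^{-\mu z}}=\sigma(\mu)\ge\frac12+\frac\mu5,$$
where we used concavity of $\sigma$ on $[0,1]$ and $\sigma(1)>0.7$. When (9) holds, Hoeffding's inequality shows that $\mathcal T$ fails with conditional probability at most $e^{-\kappa}$. Hence
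$$p_1\ge2/3-0.02-e^{-4}>1/2.$$

For each fixed $(r,Y,B)$, the event $\mathcal T$ is a fixed set of outputs, and $A_0$ and $A_1$ are $D$ steps apart. Apply group privacy and average over $(r,Y,B)$. Since $D\varepsilon\le\kappa/2$ and $\delta/\varepsilon\le e^{-\kappa}$,
$$p_1\le e^{D\varepsilon}(p_0+\delta/\varepsilon)\le2e^{-\kappa/2}\le2e^{-2}<1/2.$$
This is a contradiction. $\square$

### 5.2 Decomposable objectives

*Proof of Theorem 6.* Take $k$ disjoint groups of $N=\lfloor n/k\rfloor$ elements. Any remaining elements have no value and are ignored. Let $\beta=\log_2N$ and $m=\lfloor\beta/(20\varepsilon)\rfloor$. For large $C$, we have $m\ge\beta/(40\varepsilon)$.

Draw independent $P_e\sim\mathrm{Beta}(1,\beta)$. For each group, draw $m$ records independently. Such a record $R$ contains each element $e$ of its group independently with probability $P_e$, and its utility is $\mathbf 1[S\cap R\ne\emptyset]$. This objective is decomposable. Since $\Pr[P_e\ge1/2]=1/N$, choosing the largest $P_e$ in each group shows that
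$$\mathbb E\,\mathrm{OPT}\ge(1-1/e)\,km/2\ge km/4.$$

Let $s=48/c$. Obtain $S'$ from the output $S$ by emptying every group in which $S$ has more than $s$ elements. At most $k/s$ groups are emptied, so
$$\mathbb E f_A(S)\le km/s+X,\qquad\text{where }X=\mathbb E\sum_{e\in S'}x_A(e)=\sum_{R\in A}\mathbb E|S'\cap R|.$$

Condition on the $P_e$, and replace one record $R$ of a group $G$ by an independent copy. This takes two neighbouring steps. It leaves the distribution of the output unchanged, and makes the output independent of $R$. Since $0\le|S'\cap R|\le s$, group privacy gives
$$\mathbb E|S'\cap R|\le e^{2\varepsilon}\,\mathbb E\sum_{e\in S'\cap G}P_e+4s\delta.$$

Given the records, the output is independent of the $P_e$, and $P_e$ has mean $(x_A(e)+1)/(m+\beta+1)$. Summing over the $km$ records yields
$$X\le\frac{e^{2\varepsilon}m}{m+\beta}(X+k)+4kms\delta.$$
The leading coefficient is at most $(1+7\varepsilon)/(1+20\varepsilon)\le1-\varepsilon/2$. For large enough $C$, it follows that
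$$X\le\frac{2k}\varepsilon+\frac{8kms\delta}\varepsilon\le km\Big(\frac{80}\beta+\frac{8s}{C}\Big)\le\frac{ckm}{16}.$$
Thus $\mathbb Ef_A(S)\le ckm/12$. The utility guarantee gives $\mathbb Ef_A(S)\ge\frac23(ckm/4-\mathrm{Err})$. Therefore $\mathrm{Err}\ge ckm/8=\Omega(ck\log(n/k)/\varepsilon)$. $\square$
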